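# Infinite-Alphabet Prefix Codes for β-Exponential Penalties with Unknown Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a source on the nonnegative integers has known probabilities $p(i)$, and that a prefix code with lengths $n(i)$ will be judged by the exponential mean $\log_a\sum_i p(i)a^{n(i)}$. Baer found optimal codes for geometric and Poisson sources for each $a$, and observed that a Golomb code stays optimal over a range of $a$. This paper determines how well one code can serve many values of $a$. For each fixed geometric or Poisson source, the least worst-case loss against the optimal codes over $1\le a\le A$ is $\log_2\log_2\log_2A-2$, plus an explicit oscillating term between $0$ and $0.087$, plus $o(1)$ as $A\to\infty$. On a geometric source, every Golomb code loses at least $\log_2\log_2A-O(1)$. For an arbitrary source, the redundancies of a code at the values $a\ge1$ with finite optimal penalty obey a Kraft-type inequality, whose constant $e$ is best possible. This determines the least worst-case loss over any compact interval of such values to within $3.5$ bits, and all trade-offs among them to within an absolute constant.

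## I. Introduction, Motivation, and Main Results

A source code is designed for a distribution and for a penalty. When the penalty is expected length, Huffman's algorithm [1] solves the finite problem, and Golomb codes solve the geometric one [2], [3]. Campbell [4] proposed the penalties

$$L_a(P,N)\triangleq\log_a\sum_i p(i)\,a^{n(i)},$$

which are nondecreasing in $a$, with $L_1$ read as expected length. Here $P=\{p(i)\}$ is a sequence of positive probabilities. A *code* $N=\{n(i)\}$ is a sequence of integer lengths satisfying the Kraft inequality $\sum_i2^{-n(i)}\le1$.

Baer [5], [6] minimized these penalties on infinite alphabets. He showed that a Golomb code is optimal for every geometric source, and that a code with a unary tail is optimal for every Poisson source. The optimal code depends on $a$. He also noted that each Golomb code is optimal throughout a range of $a$, and concluded that these codes are robust. Robustness matters because $a$ is set by the system that uses the code. In the buffer overflow problem [7], for example, it depends on the arrival process and the channel rate. We ask how far this robustness can be improved if any code may be used.

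Write $\lg=\log_2$, $\beta=\lg a$, and $\alpha=\alpha(a)=1/(1+\beta)$. Let $L_a^*(P)$ be the infimum of $L_a(P,N)$ over all codes. Campbell's bounds [4], [6] state that, for $a>1/2$,

$$H_\alpha(P)\le L_a^*(P)\le H_\alpha(P)+1,\qquad H_\alpha(P)\triangleq\frac1{1-\alpha}\lg\sum_ip(i)^\alpha,$$

where $H_1$ is Shannon entropy. We assume that $H_1(P)<\infty$, and call $a\ge1$ *admissible* if $H_{\alpha(a)}(P)<\infty$. The admissible values form an interval $\mathcal A$ containing $1$. The *loss* and the *redundancy* of a code are

$$\Delta_a(N,P)\triangleq L_a(P,N)-L_a^*(P),\qquad \bar R_a(N,P)\triangleq L_a(P,N)-H_\alpha(P),$$

so that

$$\bar R_a-1\le\Delta_a\le\bar R_a. \tag{1}$$

The *price* of an interval $J$ is

$$\Delta(J,P)\triangleq\inf_N\,\sup_{a\in J}\Delta_a(N,P).$$

Section II finds the price for the sources treated in [5]. For every fixed geometric or Poisson distribution, as $A\to\infty$,

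$$\Delta([1,A],P)=\lfloor z\rfloor-2^{\,1+\lfloor z\rfloor-z}+o(1),\qquad z=\lg\lg\lg A.$$

An explicit code depending only on $A$ attains this value.

Section III treats arbitrary sources. Let $q_a(i)\propto p(i)^{\alpha(a)}$ be the *escort distribution*, and let $\delta(a,b)$ be the total variation distance between $q_a$ and $q_b$. We show that every code satisfies

$$\sum_j\delta(a_{j-1},a_j)\sup_{a_{j-1}\le a\le a_j}2^{-\bar R_a(N,P)}\le e$$

for all admissible $a_0\le a_1\le\cdots$, and that $e$ cannot be lowered. Campbell's lower bound constrains each $a$ separately, whereas this inequality makes the different values compete for one budget. Together with matching codes, it gives the price of every compact admissible interval to within $3.5$ bits.

For an infinite alphabet, it follows that some code has bounded loss on all of $\mathcal A$ exactly when $\mathcal A$ is compact. For geometric sources the price grows so slowly that it is small over any practical range. For suitable power laws, however, the price of an arbitrarily short interval $[1,1+\epsilon)$ is infinite. Section IV discusses pointwise redundancy.

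Published work on universal coding with Campbell's penalty usually fixes $a$ and leaves the source unknown. Sundaresan [8] expressed the cost of mismatch as a Rényi divergence between escort distributions, an identity we use; see also [9]. Yagli, Altuğ, and Verdú [10] found the resulting minimax redundancy for memoryless sources. When $a$ is what varies, ranking the symbols by probability is optimal for all guessing moments at once [11]. On $m$ symbols, coding the rank loses at most $\lg(1+\ln m)+1$ bits for every $a$, but this bound is void for infinite alphabets.

Our upper bounds in Section III use Shtarkov's normalized maximum [12]. The closest precedent for the lower bounds is a theorem of Grünwald and Harremoës [13]: in a left-truncated one-dimensional exponential family, minimax redundancy is finite exactly when the Shtarkov sum is. Corollary 3 gives a sharp quantitative comparison of this kind. The use of Jensen's inequality in Theorem 2 follows the classical proofs of the inequalities of Carleman and Knopp [14, Theorems 334 and 335].

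## II. Geometric and Poisson Distributions with Unknown Exponent

Put $x(i)=-\lg p(i)$. We call $P$ *quasi-geometric* if

$$x(i)\sim i\,\ell(i)\qquad(i\to\infty)$$

for a continuous, nondecreasing $\ell:[1,\infty)\to(0,\infty)$ with $\ell(2y)/\ell(y)\to1$. The geometric distribution $(1-\theta)\theta^i$ has $\ell=\lg(1/\theta)$. The Poisson distribution $\lambda^ie^{-\lambda}/i!$ has $\ell(y)=\lg 2y$. For such sources $\sum_ip(i)^\eta<\infty$ for all $\eta>0$, so every $a\ge1$ is admissible.

First consider using one Golomb code G$k$ on a geometric source. Its penalty at $A$ is finite only if $A\theta^k<1$, and all its codewords are longer than $\lg k$. Its loss at $a=1$ is then at least $\lg\lg A-O(1)$. Other codes do exponentially better.

Define

$$\Lambda(y)\triangleq\max_{g\in\mathbb Z}\Big(g+1-\frac{2^g}{y}\Big)=m+2-\frac{2^{m+1}}y\qquad\text{for }2^m\le y\le2^{m+1}. \tag{2}$$

This function is continuous and increasing, with $y\Lambda'(y)\le2$. The difference $\Lambda(y)-\lg y$ is periodic in $\lg y$ and lies in $[0,0.087]$. The same oscillation occurs in the maximum pointwise redundancy of Golomb codes [6].

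**Theorem 1.** *For every fixed quasi-geometric $P$, as $A\to\infty$,*

$$\Delta([1,A],P)=\Lambda(\lg\lg A)-2+o(1).$$

*The code (7) below, which depends only on $A$, attains this value up to $o(1)$.*

For large $a$, define the real number $k=k(a)$ by $k\,\ell(k)=\beta$. It increases continuously to infinity. The assumptions on $\ell$ give $\ell(cy)\sim\ell(y)$ for each fixed $c>0$, and $\lg\ell(y)=o(\lg y)$. Hence $\lg k(a)\sim\lg\lg a$. The following lemma replaces the exponential mean by a maximum.

**Lemma 1.** *For each $\epsilon\in(0,1/4]$ there is an $a_\epsilon$, depending on $P$, such that for all $a\ge a_\epsilon$ and all codes $N$,*

$$L_a(P,N)\le\sup_i\Big[n(i)-\frac{i}{(1+\epsilon)k}\Big]+\epsilon, \tag{3}$$

$$n(i)\le L_a(P,N)+\frac ik+\epsilon\qquad\text{for } i\le k/\epsilon, \tag{4}$$

$$L_a(P,N)\ge\Lambda(k)+1-12\epsilon. \tag{5}$$

*Proof.* Choose $\eta>0$ with $(1-\eta)(1+\epsilon)>1$. Since $p(i)a^{n(i)}=p(i)^\eta\,2^{\beta n(i)-(1-\eta)x(i)}$,

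$$L_a(P,N)\le\sup_i\Big[n(i)-\frac{(1-\eta)x(i)}\beta\Big]+\frac1\beta\lg\sum_ip(i)^\eta .$$

The last term is eventually below $\epsilon/2$. Uniformly for $i\ge\epsilon k/2$,

$$x(i)\ge(1-o(1))\,i\,\ell(\epsilon k/2)=(1-o(1))\,\beta i/k.$$

For smaller $i$, we have $x(i)\ge0$ and $i/k<\epsilon/2$. This proves (3).

Keeping one term of the sum gives $n(i)\le L_a(P,N)+x(i)/\beta$. There is a constant $C$, independent of $a$, such that $x(i)\le C+(1+\epsilon^2/2)\,i\,\ell(k/\epsilon)$ for all $i\le k/\epsilon$. Dividing by $\beta=k\ell(k)$ gives $x(i)/\beta\le i/k+\epsilon/2+o(1)$, which proves (4).

For (5), suppose that $L=L_a(P,N)$ is finite, and let $\mu(l)$ count the codewords of length at most $l$. By (4),

$$\mu(l)\ge k\min(l+1-L-\epsilon,\ 1/\epsilon).$$

The Kraft sum equals $\sum_l\mu(l)2^{-l-1}$. Choose the integer $g$ with $k<2^g\le2k$, put $v=g+1-L-\epsilon$, and keep only the terms with $l\ge g$. Then

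$$2\ \ge\ \frac{2^g}k\ \ge\ \sum_{j\ge0}2^{-j-1}\min(v+j,\ 1/\epsilon).$$

This forces $v\le2$, and therefore $\min(v+j,1/\epsilon)\ge v+j-\epsilon(j+2)^2$. Summing gives $2^g/k\ge v+1-11\epsilon$, which is (5). ∎

*Proof of Theorem 1.* Call $\{i:2^g\le i<2^{g+1}\}$ *octave $g$*. Let $t=m+f$, with $m$ an integer and $0\le f<1$, and give each symbol of this octave the length $\lfloor t+g+1+i/2^g\rfloor$. Then $\lceil(1-f)2^g\rceil$ symbols have length $m+g+2$, and the others have length $m+g+3$. The Kraft sum of the octave therefore lies between $\kappa(t)$ and $(1+2^{-g})\kappa(t)$, where

$$\kappa(t)\triangleq2^{-m-3}(2-f),\qquad\text{so that}\qquad\Lambda\big(1/\kappa(t)\big)=t+2. \tag{6}$$

For the lower bound, fix $\epsilon$, and suppose that $N$ has loss at most $t$ throughout $[1,A]$. There is an integer $g_0$, independent of $A$ and $N$, such that each integer $g$ with $g_0\le g\le\lg k(A)$ satisfies $2^g=(1+\epsilon)k(a)$ for some $a\in[a_\epsilon,A]$.

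At this $a$, apply (3) to the Golomb code G$2^g$, whose lengths are $g+1+\lfloor i/2^g\rfloor$. This gives $L_a^*\le g+1+\epsilon$. By (4), every $i$ in octave $g$ then satisfies

$$n(i)\le(t+4\epsilon)+g+1+i/2^g .$$

Each of these octaves thus contributes at least $\kappa(t+4\epsilon)$ to the Kraft sum of $N$. By (6),

$$t\ \ge\ \Lambda\big(\lg k(A)-g_0\big)-2-4\epsilon\ =\ \Lambda(\lg\lg A)-2-4\epsilon-o(1).$$

For the upper bound, let $A\ge4$ and put

$$M=\Big\lceil\lg\lg A+\sqrt{\lg\lg A}\,\Big\rceil,\qquad Y=\big(1+\sqrt{M+11}\big)^2,\qquad t=\Lambda(Y)-2 .$$

Since $Y\sim\lg\lg A$, we have $t=\Lambda(\lg\lg A)-2+o(1)$. Let

$$h(y)=\min_{g\in\{0,\dots,M\}}\big(g+1+y/2^g\big)$$

be the lower envelope of the unrounded lengths of G$1$, G$2$, G$4$, …, G$2^M$. The code is

$$n_A(i)=\min\Big(\lfloor t+h(i)\rfloor,\ \ \lceil t/2\rceil+2\lfloor\lg(i+1)\rfloor+1\Big). \tag{7}$$

The second entry is the length function of the Elias gamma code [15], increased by $\lceil t/2\rceil$.

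We first check the Kraft inequality. The minimum defining $h$ is attained by $g$ on octave $g\le M$, and by $M$ beyond. Hence the first entry of (7) contributes at most $4\kappa(t)$ at $i=0$, and at most $(M+2)\kappa(t)$ on octaves $0,\dots,M-1$. From $2^M$ onward, each run of $2^M$ symbols contributes half as much as the previous run, for a total of at most $4\kappa(t)$. The second entry contributes at most $2^{-t/2}\le2/\sqrt Y$. Since $\kappa(t)=1/Y$, the Kraft sum is at most

$$\frac{M+10}Y+\frac2{\sqrt Y}=1.$$

The function $h$ is piecewise linear. Its vertices are $(0,1)$ and $(2^g,g+2)$ for $1\le g\le M$, and its final slope is $2^{-M}$. By (2),

$$\sup_i\,[h(i)-i/y]\le\Lambda(y)+1\qquad\text{for }1\le y\le2^M .$$

Fix $\epsilon$. Because $k(A)\le(\lg A)/\ell(1)$, we have $(1+\epsilon)k(A)\le2^M$ for large $A$. For $a_\epsilon\le a\le A$, inequalities (3) and (5) now give

$$\Delta_a(N_A,P)\le t+\Lambda((1+\epsilon)k)-\Lambda(k)+13\epsilon\le t+15\epsilon .$$

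For $a\le a_\epsilon$, the penalty of $N_A$ is at most $\lceil t/2\rceil$ plus the penalty of the Elias code at $a_\epsilon$. The latter is a finite constant, since $P$ has moments of all orders. Thus the loss for these $a$ is below $t$ once $A$ is large. As $\epsilon$ is arbitrary, the theorem follows. ∎

The proof applies unchanged if $[1,A]$ is replaced by $(0,A]$, or by $[a_0,A]$ for any fixed $a_0>0$.

## III. Other Sources

In this section the alphabet may be finite or infinite, and its symbols are numbered so that $p(0)\ge p(1)\ge\cdots$. For admissible $a$ and $b$, put

$$q_a(i)\triangleq\frac{p(i)^{\alpha(a)}}{\sum_jp(j)^{\alpha(a)}},\qquad\delta(a,b)\triangleq\frac12\sum_i|q_a(i)-q_b(i)| .$$

For $1\le a\le A$ we have $q_a(i)\le p(i)^{\alpha(A)}$, so $\delta$ is continuous on $\mathcal A\times\mathcal A$ by dominated convergence.

Substitution gives the known identity [8], [9]

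$$\bar R_a=\frac1\beta\lg\sum_iq_a(i)\big[q_a(i)2^{n(i)}\big]^\beta \tag{8}$$

for $a\ne1$. Comparing power means, we obtain for every admissible $a$

$$\sum_iq_a(i)\lg\big[q_a(i)2^{n(i)}\big]\ \le\ \bar R_a\ \le\ \sup_i\lg\big[q_a(i)2^{n(i)}\big], \tag{9}$$

with equality on the left at $a=1$.

As $a$ grows, $q_a$ moves toward the rarer symbols. The next theorem shows that a code must spend part of its Kraft sum to follow each step of this motion.

**Theorem 2.** *Let $a_0\le\cdots\le a_m$ be admissible, and let $b_j\in[a_{j-1},a_j]$. Every code satisfies*

$$2^{-\bar R_{a_0}}+\sum_{j=1}^m\delta(a_{j-1},a_j)\,2^{-\bar R_{b_j}}+2^{-\bar R_{a_m}}\le e. \tag{10}$$

*No smaller constant works for all sources, even if the two end terms are dropped.*

*Proof.* Spread symbol $i$ over the interval $[i,i+1)$ by writing $q_a(y)=q_a(\lfloor y\rfloor)$ and $w(y)=2^{-n(\lfloor y\rfloor)}$. Then $\int w\le1$. The tail $T_a(y)=\int_y^\infty q_a$ decreases continuously and strictly from $1$ to $0$ over the support.

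We claim that if $b$ is admissible and $\phi:[0,1]\to[0,\infty)$ is continuous and concave, then

$$\int w(y)\,\phi(T_b(y))\,dy\ \ge\ \frac{\max\phi}{e}\ 2^{-\bar R_b}. \tag{11}$$

We may assume that $\bar R_b$ is finite. Let $\phi$ be largest at $u_0$. By concavity, $\phi\ge(\max\phi)\,\tau$, where

$$\tau(u)=\min\Big(\frac u{u_0},\ \frac{1-u}{1-u_0}\Big)$$

and an entry with zero denominator is omitted. For every $u_0$, we have $\int_0^1\ln\tau=-1$. If $X$ has density $q_b$, then $T_b(X)$ is uniform on $[0,1]$. Jensen's inequality and (9) give

$$\int w\,\tau(T_b)=\mathbb E\Big[\frac{w(X)}{q_b(X)}\,\tau(T_b(X))\Big]\ge\exp\Big(\mathbb E\ln\frac{w(X)}{q_b(X)}-1\Big)\ge\frac{2^{-\bar R_b}}e .$$

This proves (11).

Now define $\phi_j$ by $\phi_j(T_{b_j}(y))=T_{a_j}(y)-T_{a_{j-1}}(y)$ and $\phi_j(0)=0$. It is continuous and also vanishes at $1$. On the piece belonging to symbol $i$, it is linear with slope

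$$\frac{q_{a_j}(i)}{q_{b_j}(i)}-\frac{q_{a_{j-1}}(i)}{q_{b_j}(i)} .$$

The first ratio is proportional to a nonpositive power of $p(i)$, and the second to a nonnegative power. The slope is therefore nondecreasing in $i$. Larger $i$ correspond to smaller arguments of $\phi_j$, so $\phi_j$ is concave, and hence nonnegative. The symbols with $q_{a_j}(i)>q_{a_{j-1}}(i)$ form a tail of the alphabet, so $\max\phi_j=\delta(a_{j-1},a_j)$.

Finally, integrate the identity

$$T_{a_0}+\sum_{j=1}^m\big(T_{a_j}-T_{a_{j-1}}\big)+\big(1-T_{a_m}\big)=1$$

against $w$. Apply (11) to each term, with $\phi(u)=u$ for the first and $\phi(u)=1-u$ for the last. This gives (10).

To show that $e$ is best possible, we embed Carleman's inequality. Fix positive dyadic rationals $w_1,\dots,w_m$ with sum at most $1$, and let $B$ be a large integer. Form a source with $m$ blocks, where block $l$ has $s_l=w_l2^{B^{2l}}$ symbols, each of probability proportional to $s_l^{-1-1/B}$. Give the symbols of block $l$ the length $B^{2l}$, so that the Kraft sum is $\sum_lw_l$.

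When $\alpha(a)=(1+u)/(1+1/B)$, the escort distribution gives block $l$ a mass $\pi_l\propto s_l^{-u}$. Let $a_j$ correspond to $u=B^{-2j-1}$, so that $1<a_1<\cdots<a_m$. As $B\to\infty$, the vector $\pi$ at $a_j$ tends to the uniform distribution $U_j$ on the first $j$ blocks. Hence $\delta(a_{j-1},a_j)\to1/j$. For $a\in[a_{j-1},a_j]$, every limit point of $\pi$ is a mixture of $U_{j-1}$ and $U_j$.

By (8), $\bar R_a=\beta^{-1}\lg\sum_l\pi_l(\pi_l/w_l)^\beta$, and here $\beta\le1/B$. By Dini's theorem, this expression tends to $\sum_l\pi_l\lg(\pi_l/w_l)$ uniformly in $\pi$ as $\beta\downarrow0$. The limit is convex in $\pi$. Thus, for any $r<m$,

$$\liminf_{B\to\infty}\ \inf_{a_r\le a\le a_m}2^{-\bar R_a}\ \ge\ \min_{r\le j\le m}\ j\,(w_1\cdots w_j)^{1/j}.$$

Take $w_l$ just below $1/(l\sigma_m)$, where $\sigma_m=\sum_{l\le m}1/l$. Recall that $j/(j!)^{1/j}\to e$. Choosing first $r$, then $m$, and then $B$ large, we obtain for any $\epsilon>0$

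$$\Big(\sum_{j=r+1}^m\delta(a_{j-1},a_j)\Big)\inf_{a_r\le a\le a_m}2^{-\bar R_a}\ \ge\ e-\epsilon . \tag{12}$$

This completes the proof. ∎

For an interval $J\subseteq\mathcal A$, define the Shtarkov sum

$$S(J)\triangleq\sum_i\ \sup_{a\in J}q_a(i).$$

It is finite when $J$ is compact.

**Theorem 3.** *For every source and every compact interval $J\subseteq\mathcal A$,*

$$\lg\big(S(J)+1\big)-\lg e\ \le\ \inf_N\sup_{a\in J}\bar R_a(N,P)\ \le\ \lg S(J)+1 .$$

*The constant $\lg e$ cannot be lowered. In particular,*

$$\lg S(J)-2.45\le\Delta(J,P)\le\lg S(J)+1.$$

*Proof.* The function $\ln q_a(i)$ is concave in $\alpha$, so $q_a(i)$ is unimodal in $a$. For any partition $a_0\le\cdots\le a_m$ of $J$, it follows that

$$\max_jq_{a_j}(i)=q_{a_0}(i)+\sum_j\big(q_{a_j}(i)-q_{a_{j-1}}(i)\big)^+ .$$

Summing over $i$ and refining the partition gives

$$S(J)=1+\sup\sum_j\delta(a_{j-1},a_j), \tag{13}$$

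where the supremum is over partitions. The lower bound now follows from (10), and its sharpness from (12).

For the upper bound, take $n(i)=\lceil\lg(S(J)/\sup_{a\in J}q_a(i))\rceil$ and use (9). The bounds on the price follow from (1). ∎

One may also wish to favor some values of $a$ over others. To describe the possibilities, divide $\mathcal A$ into *cells*. Put $c_0=1$, let $c_{j+1}$ be the least admissible $a>c_j$ with $\delta(c_j,a)=1/2$, and let $C_j=[c_j,c_{j+1}]$. If there is no such $a$, then $C_j=\mathcal A\cap[c_j,\infty)$ is the last cell. By continuity the $c_j$ have no admissible limit point, so the cells cover $\mathcal A$.

Up to a constant, the redundancies of a code behave like the lengths of a prefix code for these cells.

**Theorem 4.** *For every source with finite Shannon entropy, the following hold.*

1. *Every code satisfies $\sum_j\sup_{a\in C_j}2^{-\bar R_a}\le2e$.*
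2. *If real numbers $r_j$ satisfy $\sum_j2^{-r_j}\le1$, then some code has $\bar R_a\le r_j+\lg6$ for all $j$ and all $a\in C_j$.*

*Proof.* For the first part, choose one point in each cell and apply (10) to each finite initial segment of $c_0,c_1,\dots$. If there is a last cell, append its chosen point to the partition and use the end term.

For the second part, let $a\le c\le b$ be admissible. For some $s\in[0,1]$,

$$q_c(i)=\frac{q_a(i)^sq_b(i)^{1-s}}{\sum_lq_a(l)^sq_b(l)^{1-s}}\le\frac{\max(q_a(i),q_b(i))}{1-\delta(a,b)} .$$

Hence $S([a,b])\le(1+\delta(a,b))/(1-\delta(a,b))$. This gives $S(C_j)\le3$ for every cell, by monotone convergence in the case of a last cell. The lengths

$$n(i)=\Big\lceil-\lg\Big(\frac13\sum_j2^{-r_j}\sup_{a\in C_j}q_a(i)\Big)\Big\rceil$$

therefore satisfy the Kraft inequality, and (9) gives the bound. ∎

**Corollary 1.** *Let the alphabet be infinite and the Shannon entropy finite. If $\mathcal A$ is compact, some code has bounded loss on $\mathcal A$. Otherwise, the loss of every code tends to infinity as $a\uparrow\sup\mathcal A$.*

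*Proof.* The first statement follows from Theorem 3. If $\mathcal A$ is not compact, then $\sum_ip(i)^{\alpha(a)}\to\infty$ by monotone convergence. Thus $q_a(i)\to0$ for each $i$, and $\delta(c,a)\to1$ for each fixed $c$. There are consequently infinitely many cells, and the terms of the convergent series in Theorem 4 tend to zero. ∎

For geometric and Poisson sources, we can say exactly how slowly this divergence can occur.

**Corollary 2.** *Let $P$ be quasi-geometric, and let $f:[1,\infty)\to\mathbb R$ be nondecreasing. There is a code with $\Delta_a(N,P)\le f(a)$ for all sufficiently large $a$ if and only if*

$$\int_2^\infty2^{-f(a)}\,\frac{da}{a\ln a}<\infty .$$

*Proof.* Let $\nu(A)$ be the number of $j$ with $c_j\le A$. Theorem 4 gives $\Delta([1,A],P)=\lg\nu(A)+O(1)$, so Theorem 1 gives $\nu(A)=\Theta(\ln\ln A)$. The nonincreasing function $2^{-f}$ is a mixture of indicators of initial intervals. Hence the integral converges if and only if $\sum_j2^{-f(c_j)}$ does.

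If the code exists, this sum converges by (1) and the first part of Theorem 4. Conversely, if the sum converges, we may take $r_j=f(c_j)-3$ for all large $j$, and suitably large values for the remaining $r_j$. The second part of Theorem 4 then supplies the code. ∎

Thus, for large $a$, one code can keep its loss below $\lg\lg\lg a+c\,\lg\lg\lg\lg a$ when $c>1$, and no code can do so when $c=1$.

Relative to their optimal penalty, these sources are nearly the worst possible. For any source and admissible $a\le b$, we have $q_b(i)/q_b(0)\ge q_a(i)/q_a(0)$, so

$$\delta(a,b)\le1-\frac{q_b(0)}{q_a(0)}\le\ln\frac{q_a(0)}{q_b(0)}.$$

Also, with $\alpha=\alpha(A)$, we have $-\lg q_A(0)=(1-\alpha)H_\alpha-\alpha\lg p(0)\le H_\alpha$. By (13) and Theorem 3, every admissible $A$ satisfies

$$\Delta([1,A],P)\le\lg\big(1+L_A^*(P)\ln2\big)+1 .$$

For a quasi-geometric source, (3) applied to Golomb codes and (5) give $L_A^*\sim\lg\lg A$. By Theorem 1, its price eventually comes within $2.5$ bits of this general bound.

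As a last example, consider the zeta distribution $p(i)=(i+1)^{-s}/\zeta(s)$ with fixed $s>1$. Here $\mathcal A=[1,2^{s-1})$. Writing $u=s\alpha(a)-1$, we have $q_a(j-1)=\Theta(u\,j^{-1-u})$, with constants depending only on $s$.

Put $\eta=s\alpha(A)-1$. The maximum of $u\,j^{-1-u}$ over $\eta\le u\le s-1$ is $1/(ej\ln j)$ when $e^{1/(s-1)}\le j\le e^{1/\eta}$. For other $j$ it is attained at an endpoint, and these $j$ contribute $O(1)$ in total. Thus $S([1,A])=\Theta(\ln(1/\eta))$ as $\eta\downarrow0$, and

$$\Delta([1,A],P)=\lg\lg\frac1{2^{s-1}-A}+O(1)\qquad(A\uparrow2^{s-1}).$$

Since $s$ may be close to $1$, knowing that $a$ is close to $1$ gives no bound on the price that holds for all sources.

Values of $a$ below $1$ can be included in (10) at the cost of a larger constant. Fix $a_{\min}\in(1/2,1)$, allow all parameters in $[a_{\min},1]\cup\mathcal A$, and put $\gamma=1+\lg a_{\min}$. Then (10) holds with $4\gamma^{-1/(1-\gamma)}$ in place of $e$.

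To see this, let $v(u)=2\min(u,1-u)$, and give $[0,1]$ the probability density $\gamma v^{\gamma-1}$. For each $y$, the points $T_{a_j}(y)$ cut $[0,1]$ into intervals, one for each term $\delta\,2^{-\bar R_b}$ of (10), where $\delta=1$ for the end terms. The interval of a term contains $u=T_b(y)$. Its length is at least $\delta v(u)/2$, because $\tau\ge v/2$. Within distance $v(u)/2$ of $u$, the density is at least $\gamma v(u)^{\gamma-1}/2$, so the interval has probability at least $\gamma\delta v(u)^\gamma/4$. Hence $\sum\delta\,v(T_b(y))^\gamma\le4/\gamma$ for every $y$.

On the other hand, (8), the monotonicity of power means, and Hölder's inequality give

$$2^{-\bar R_b}\le\Big(\int q_b^\gamma w^{1-\gamma}\Big)^{1/(1-\gamma)}\le\gamma^{-\gamma/(1-\gamma)}\int w\,v(T_b)^\gamma ,$$

since $\int q_b\,v(T_b)^{\gamma-1}=1/\gamma$. Multiplying by $\delta$ and summing over the terms proves the claim.

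## IV. Redundancy Penalties

Baer [5] also considers the $d$th exponential redundancy

$$R_d(N,P)=\frac1d\lg\sum_ip(i)\,2^{d(n(i)+\lg p(i))}$$

and its limit as $d\to\infty$, the maximum pointwise redundancy. Not knowing $d\in(0,\infty]$ costs at most one bit. Every code has $R_d\ge0$, and the lengths $\lceil-\lg p(i)\rceil$ give $R_d\le1$ for all such $d$. The two families differ because the ideal lengths for $R_d$ do not move with $d$, while those for $L_a$ move with $a$.

Our inequality does, however, compare pointwise and average redundancy when the source is unknown.

**Corollary 3.** *Let $q_\eta(i)\propto\mu(i)e^{\eta z(i)}$ be an exponential family on $\{0,1,\dots\}$ or a finite initial segment of it, with $\mu>0$ and $z$ nondecreasing. Let $\eta$ range over a compact interval on which the normalizing sum is finite. With $w$ ranging over probability distributions,*

$$\inf_w\sup_{\eta,i}\ \lg\frac{q_\eta(i)}{w(i)}\ <\ \inf_w\sup_\eta\sum_iq_\eta(i)\lg\frac{q_\eta(i)}{w(i)}\ +\ \lg e .$$

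*No smaller constant works for all such families.*

*Proof.* The left side equals $\lg S$, where $S=\sum_i\sup_\eta q_\eta(i)$ [12]. This sum is finite, since a constant multiple of the two endpoint distributions' sum dominates the family.

The proof of (10) used the redundancy only through the relative entropy on the left of (9). It required monotone likelihood ratios, but not integer lengths. The proof of (13) required only unimodality in the parameter. Both properties hold here, so the right side is at least $\lg(S+1)$. The escort families in (12) are of the stated form, and by (9) and (13) they show that the constant is best possible. ∎
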